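# THE CONDITIONING OF THE OPTIMAL Q-OR BASIS FOR A RANDOM INITIAL RESIDUAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meurant's optimal Q-OR method reproduces GMRES with a non-orthogonal basis, which becomes ill-conditioned when GMRES nearly stagnates. We ask whether a random start prevents this in exact arithmetic. For a nonsingular diagonalizable matrix of order $n$ and a standard complex Gaussian initial residual, we prove that, with high probability, the first $k$ basis vectors have condition number at most $2\sqrt{k}\,\gamma N^3\exp\sqrt{12k\log\gamma\log N}$. Here $\gamma$ is the ratio of the extreme eigenvalue moduli, and $N$ grows polynomially with $n$, the eigenvector condition number, and the inverse failure probability. For large $n\ge k^4$, the exponent is sharp up to a constant whenever it is the dominant term. In particular, the worst case over normal matrices of order $k^4$ and condition number at most 2 is $\exp(\Theta(\sqrt{k\log k}))$. The bound becomes polynomial for Hermitian and skew-Hermitian matrices, and when the eigenvalues lie in a fixed compact set that neither contains nor surrounds the origin. The same estimates apply to the peaks of the ratio of the FOM and GMRES residual norms.

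**Key words.** Krylov methods, Q-OR algorithm, GMRES stagnation, FOM, random starting vector

**AMS subject classifications.** 65F10, 65F35

## 1. Introduction.

Let $Ax=b$ be a linear system with a nonsingular matrix of order $n$. After a shift of the unknown, the initial guess is zero and $b$ is the initial residual. Every ascending basis of the Krylov subspaces $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$ defines a quasi-orthogonal residual (Q-OR) method [7]. The orthonormal basis gives FOM. Meurant [12] constructed a basis for which the Q-OR residual norms are those of GMRES, and he bounded its smallest singular value in terms of these norms. The construction breaks down when GMRES stagnates. As he observed, for real data this rules out all skew-symmetric matrices.

The conditioning of this basis had also been studied in connection with simpler GMRES, whose accuracy it governs [9]. The bounds in [9, 12] require the convergence curve to be known, and the eigenvalues alone put no restriction on that curve [8]. Even a unitary matrix can stagnate completely for a special $b$; see [14]. For Lanczos methods, Joubert [10] studied when the starting vectors that give an exact breakdown form a null set, but such results do not measure near-breakdowns. A near-breakdown of the optimal method is also a peak of the FOM residual norm [3, 6]. Chen and Meurant [4] proved that the best FOM residual up to step $k$ is within a factor $\sqrt{k+1}$ of GMRES, which leaves the height of the peaks uncontrolled.

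Our goal is to determine how ill-conditioned the optimal basis can be when the matrix is fixed and the initial residual is random. One might expect a polynomial bound. This is false, even for well-conditioned normal matrices. For diagonalizable matrices and complex Gaussian residuals we prove instead a bound whose exponent grows like $\sqrt k$, and we construct real normal matrices that attain it up to a constant in the exponent. We know of no earlier bound of either kind. All results concern exact arithmetic.

Section 2 relates the basis to stagnation and to volumes of Krylov matrices. Section 3 contains the upper bound, Theorem 3.4. Section 4 gives cases with polynomial conditioning, including skew-symmetric matrices with a complex start. Section 5 contains the lower bound, Theorem 5.3. Section 6 states what remains open.

## 2. The optimal basis and GMRES stagnation.

Let $d$ be the degree of the minimal polynomial of $A\in\mathbb C^{n\times n}$, and let $K_k=[\,b\ \ Ab\ \cdots\ A^{k-1}b\,]$. We assume that $K_d$ has full rank, which holds almost surely for the random vectors used below. For $k<d$, let $r_k=p_k(A)b\neq0$ be the GMRES residual.

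The $k$th residual of a Q-OR method is proportional to its $(k+1)$st basis vector. Up to factors of modulus one, the optimal basis is therefore
$$V_k=[\,v_1\ \cdots\ v_k\,],\qquad v_{j+1}=r_j/\|r_j\|.$$
We use this definition for complex data too. The spectral condition number is denoted by $\kappa$, with $\kappa(V_k)=\infty$ at a breakdown. For $1\le k<d$, put
$$c_k=\|r_k\|/\|r_{k-1}\|,\qquad s_k=\sqrt{1-c_k^2}.$$
The FOM residual satisfies $\|r_k^F\|=\|r_k\|/s_k$; see [3, 6]. The following lemma is essentially known [9, 12].

**LEMMA 2.1.** *With suitable phases, the Arnoldi vectors $q_j$ satisfy*
$$v_{k+1}=c_kv_k+s_kq_{k+1}.\tag{2.1}$$
*For $2\le k\le d$,*
$$\max_{j<k}s_j^{-1}\le\kappa(V_k)\le2\sqrt k\,\max_{j<k}s_j^{-1}.\tag{2.2}$$

*Proof.* Since $r_k\perp A\mathcal K_k$, we have
$$r_k^*\phi(A)b=\phi(0)\|r_k\|^2\qquad\text{whenever }\deg\phi\le k.\tag{2.3}$$
Hence $r_k/\|r_k\|^2-r_{k-1}/\|r_{k-1}\|^2$ is orthogonal to $\mathcal K_k$, which gives (2.1). By (2.1), $\sigma_{\min}(V_k)\le s_j$ for $j<k$. Moreover, $V_kB=[\,q_1\ \ s_1q_2\ \cdots\ s_{k-1}q_k\,]$ for a bidiagonal matrix $B$ of norm at most 2. Finally, $1\le\|V_k\|\le\sqrt k$. ∎

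The rest of this section holds in any inner product. Let $\operatorname{vol}(B)$ be the square root of the Gram determinant of the columns of $B$. If they form a basis of $\mathcal S$, let $J(\mathcal S)=\operatorname{vol}(AB)/\operatorname{vol}(B)$. Fix $1\le k<d$ and put
$$K=K_{k+1},\qquad t=\operatorname{dist}(A^kb,\mathcal K_k),\qquad\rho=\operatorname{dist}(b,A\mathcal K_k).$$
Since $\operatorname{vol}(K)=t\operatorname{vol}(K_k)=\rho\operatorname{vol}(AK_k)$, we have
$$J(\mathcal K_k)=t/\rho.\tag{2.4}$$

**LEMMA 2.2.** *If the singular values of $A$ in the given inner product lie in $[1,\gamma]$, then, for every $m\in\mathbb Z$,*
$$\operatorname{vol}(A^mK)\le(t/\rho)^m\,\gamma^{m(m+1)/2}\operatorname{vol}(K).$$

*Proof.* If $\mathcal H$ is a hyperplane of $\mathcal S$ and $y\in\mathcal S\setminus\mathcal H$, then
$$\frac{J(\mathcal S)}{J(\mathcal H)}=\frac{\operatorname{dist}(Ay,A\mathcal H)}{\operatorname{dist}(y,\mathcal H)}\in[1,\gamma].$$
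Both $A^i\mathcal K_k$ and $A^{i+1}\mathcal K_k$ are hyperplanes of $A^i\mathcal K_{k+1}$. With $\theta_i=J(A^i\mathcal K_{k+1})$, this gives
$$J(A^{i+1}\mathcal K_k)\le\theta_i\le\gamma J(A^i\mathcal K_k).$$
By induction and (2.4), $\theta_i\le\gamma^{i+1}t/\rho$ for $i\ge0$, and $\theta_i\ge\gamma^{i+1}t/\rho$ for $i<0$. The result follows from $\operatorname{vol}(A^{i+1}K)=\theta_i\operatorname{vol}(A^iK)$. ∎

The power of $\gamma$ does not depend on $k$. For normal matrices, the lemma bounds exponential moments of $\sum\log|\lambda|$ in an orthogonal polynomial ensemble. Related concentration inequalities on the real line are due to Breuer and Duits [2].

## 3. Upper bounds for a random initial residual.

In Sections 3 and 4 we assume that
$$b=b_0+T\xi,\qquad\text{and we put}\quad\eta=\|T^{-1}\|\,\big(\|b_0\|^2+\|T\|_F^2\big)^{1/2}.\tag{3.1}$$
Here $b_0$ and the nonsingular matrix $T$ are fixed, and $\xi$ is a standard complex Gaussian vector, $\mathbb E\,\xi\xi^*=I$. For $b=\xi$ we have $\eta=\sqrt n$. For a given system $Ax=b_0\ne0$, the initial guess $x_0=(\|b_0\|/\|A\|)\,\xi$ gives $\eta\le\kappa(A)\sqrt{n+1}$.

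The numbers $s_k$ do not change when $A$ or $b$ is scaled, so we assume $\|T^{-1}\|=1$. Fix $0<\delta<1$. By Markov's inequality,
$$\|b\|\le\eta\sqrt{2/\delta}\tag{3.2}$$
with probability at least $1-\delta/2$.

### 3.1. Derivatives of the residual polynomial.

For a unit vector $g$, let $\partial_gf(b)$ be the Wirtinger derivative $\partial/\partial\zeta$ of $f(b+\zeta g)$ at $\zeta=0$. Thus $\partial_g=\frac12(D_g-\mathrm iD_{\mathrm ig})$, where $D$ denotes a real directional derivative.

**LEMMA 3.1.** *Let $f$ be a polynomial in the entries of $b$ and $\bar b$. Assume that, for every $b$, $f(b+\zeta g)$ has total degree at most $\nu$ in $\zeta,\bar\zeta$. Then, for $M>0$,*
$$\mathbb P\{|\partial_gf|>M|f|\}\le3\nu^2/M.$$

*Proof.* We can write $b=b'+\zeta g$, where $\zeta$ is a real Gaussian variable independent of $b'$, with variance $1/(2\|T^{-1}g\|^2)\ge1/2$. Its density is at most $\pi^{-1/2}$. Given $b'$, let $\phi(\zeta)=f(b'+\zeta g)$. If $|\phi'(\zeta)|>M|\phi(\zeta)|$, then $\phi\not\equiv0$ and $\zeta$ lies within $\nu/M$ of one of its at most $\nu$ roots. This has probability at most $2\nu^2/(\sqrt\pi M)$. The same argument applies to the direction $\mathrm ig$. ∎

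Fix $1\le k<d$ and use the Euclidean inner product, so that $\rho=\|r_k\|$. Write $q=q_{k+1}$ and $v=v_{k+1}$. Let $\mathcal M=K^*K$ be the moment matrix of [12, Section 3.1], and let $P=K\mathcal M^{-1}K^*$ be the orthogonal projector onto $\mathcal K_{k+1}$.

By (2.3), the polynomial $p=p_k/\rho^2$ has coefficient vector $\mathcal M^{-1}e_1$. Since $\partial_g\mathcal M=K^*[\,g\ \ Ag\ \cdots\ A^kg\,]$, differentiation gives
$$(\partial_gp)(A)\,b=-P\,p(A)\,g.\tag{3.3}$$
Let $\alpha$ be the coefficient of $z^k$ in $p$. From $q\perp\mathcal K_k$, $|q^*A^kb|=t$, (2.1), and (3.3), we obtain
$$t\,|\alpha|=s_k/\rho,\qquad t\,|\partial_g\alpha|=|q^*p(A)g|.\tag{3.4}$$
These identities already give an exponential bound for every matrix.

**PROPOSITION 3.2.** *Let $A$ be nonsingular and let $b$ satisfy (3.1). With probability at least $1-\delta$,*
$$s_k^{-1}\le140\,n^5\eta\,\delta^{-3/2}\kappa(A)^k,\qquad1\le k<d.$$
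*In particular, almost surely there is no breakdown.*

*Proof.* Scale $A$ so that $\|A\|=1$. Apply Lemma 3.1 with $\nu=2n$ and $M=48n^4/\delta$ to $\det\mathcal M$ and $\alpha\det\mathcal M$, for all $k$ and all directions $e_j$. Outside an event of probability at most $\delta/2$, the quotient rule gives $|\partial_{e_j}\alpha|\le2M|\alpha|$. By (3.4),
$$\|q^*p_k(A)\|\le2\sqrt n\,Ms_k\rho.$$
Write $p_k(z)=\prod_{i=1}^k(1-\mu_iz)$, allowing $\mu_i=0$, and let
$$h(z)=\prod_{|\mu_i|<1}\frac{z-\bar\mu_i}{1-\mu_iz}.$$
Since $|h|\le1$ on the closed unit disk, von Neumann's inequality gives $\|h(A)\|\le1$. The product $p_kh$ is a polynomial of degree $k$ whose leading coefficient has modulus at least 1. Hence
$$t\le|q^*p_k(A)h(A)b|\le2\sqrt n\,Ms_k\rho\,\|b\|.$$
We conclude with (3.2) and $t/\rho=J(\mathcal K_k)\ge\kappa(A)^{-k}$. ∎

### 3.2. Construction of a weighted norm.

From now until the end of Section 4, let $A=X\Lambda X^{-1}$, where $\Lambda=\operatorname{diag}(\lambda_i)$ and $X$ has unit columns $g_j$. Then $\|X\|$ and $\|X^{-1}\|$ are at most $\kappa(X)$. Put
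$$\gamma=\frac{\max|\lambda_i|}{\min|\lambda_i|},\qquad N=140\,n^3\eta\,\kappa(X)\,\delta^{-3/2},\tag{3.5}$$
and let $\Pi=X^{-1}PX$ and $\beta=X^{-1}b$. The next lemma constructs a diagonal scaling that keeps $\Pi$ bounded but changes $t/\rho$ by roughly $1/s_k$ or more.

**LEMMA 3.3.** *With probability at least $1-\delta$, for every $1\le k<d$ there are $u_1,\dots,u_n\in(0,1]$ such that, for all $i,j$,*
$$|\Pi_{ij}|\,u_j\le Nu_i,\qquad|q^*g_j|\,u_j\le Ns_k,\qquad|(X^{-1}v)_i|\le Nu_i.\tag{3.6}$$

*Proof.* Replacing $b$ by $b+\zeta g_j$ changes $K$ by the rank-one matrix $\zeta g_j[\,1\ \lambda_j\ \cdots\ \lambda_j^k\,]$. Every minor of $K$ is therefore affine in $\zeta$. By the Cauchy–Binet formula, every minor of $\mathcal M$ has degree at most 2 in $\zeta,\bar\zeta$.

Thus Lemma 3.1 applies with $\nu=2$ and $g=g_j$ to the $n+2$ functions
$$\det\mathcal M,\qquad\alpha\det\mathcal M,\qquad p(\lambda_i)\det\mathcal M.$$
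There are at most $2n^3$ choices of function, direction, and step. Take $M=48n^3/\delta$. With probability at least $1-\delta$, inequality (3.2) holds, every $s_k$ is positive, and for all $i,j,k$,
$$|\partial_{g_j}p(\lambda_i)|\le2M|p(\lambda_i)|,\qquad|\partial_{g_j}\alpha|\le2M|\alpha|.$$
On this event $2M\kappa(X)\|b\|\le N$.

Let $a_i=\rho\|b\|\,|p(\lambda_i)|$. In the eigenvector basis, (3.3) reads $\beta_i\,\partial_{g_j}p(\lambda_i)=-\Pi_{ij}\,p(\lambda_j)$. Together with (3.4) and $v=\rho\,p(A)b$, this gives
$$|\Pi_{ij}|a_j\le2M|\beta_i|a_i,\qquad|q^*g_j|a_j\le2M\|b\|s_k,\qquad|(X^{-1}v)_i|=a_i|\beta_i|/\|b\|.$$
Hence (3.6) holds with $a$ in place of $u$.

Now set $u_i=\min\{1,\max\{a_i,s_k\}\}$. If $u_j\le u_i$, the first inequality in (3.6) follows from $|\Pi_{ij}|\le\kappa(X)$. If $u_j>u_i$, then $u_j\le a_j$ and $u_i\ge a_i$, so it follows from the inequality for $a$. The second follows from $u_j\le\max\{a_j,s_k\}$ and $|q^*g_j|\le1$. The third follows from $u_i\ge\min\{1,a_i\}$ and $\|X^{-1}v\|\le\kappa(X)$. ∎

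For a positive vector $w$, let $W=\operatorname{diag}(w)$ and $\|y\|_w=\|W^{-1}X^{-1}y\|$. In this norm the singular values of $A$ are the numbers $|\lambda_i|$. Let $t_w$ and $\rho_w$ be the corresponding distances from Section 2. We compare $w=u$ with $w=\mathbf 1=(1,\dots,1)^T$.

By (3.6), $\rho_u\le\|r_k\|_u\le\sqrt nN\rho$. Also, every $y\in A^kb+\mathcal K_k$ satisfies $t=|q^*y|\le\sqrt nNs_k\|y\|_u$. Since $\rho\le\|X\|\rho_{\mathbf 1}$ and $t_{\mathbf 1}\le\|X^{-1}\|t$, we obtain
$$\frac{\rho_u}{\rho_{\mathbf 1}}\le\sqrt nN\|X\|,\qquad\frac{t_u}{t_{\mathbf 1}}\ge\frac1{\sqrt nN\|X^{-1}\|\,s_k}.\tag{3.7}$$

### 3.3. The bound for diagonalizable matrices.

It remains to bound the change in $t/\rho$. We use minors of the Krylov matrix in the eigenvector basis, which also underlie the residual formulas of [13].

**THEOREM 3.4.** *Let $A$ be nonsingular and diagonalizable, let $b$ be the complex Gaussian vector (3.1), and define $\gamma,N$ by (3.5). With probability at least $1-\delta$, the following hold simultaneously:*
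$$\frac{\|r_k^F\|}{\|r_k\|}=\frac1{s_k}\le\gamma N^3\exp\sqrt{12(k+1)\log\gamma\,\log N},\qquad1\le k<d,\tag{3.8}$$
$$\kappa(V_k)\le2\sqrt k\,\gamma N^3\exp\sqrt{12k\log\gamma\,\log N},\qquad1\le k\le d.\tag{3.9}$$

*Proof.* Scale $A$ so that $\min|\lambda_i|=1$, and work on the event of Lemma 3.3. The matrix $\Pi$ is a projector of rank $k+1$, so its principal minors of order $k+1$ sum to 1. Hence there is a set $I$ of $k+1$ indices with
$$|\det\Pi_{I,I}|\ge n^{-(k+1)}.$$

We show that this single set gives a large minor in both norms. Let $w\in\{\mathbf 1,u\}$ and $B=W^{-1}X^{-1}K$. Let $C$ consist of the columns of $W^{-1}\Pi W$ indexed by $I$. A subscript $I$ on $B$ or $C$ selects rows. The entries of $C$ have modulus at most $N$, and $\det C_I=\det\Pi_{I,I}\neq0$. The columns of $B$ and $C$ are bases of the same subspace. With Euclidean volumes, Hadamard's inequality and $N\ge n^3$ give
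$$\frac{\operatorname{vol}(B)}{|\det B_I|}=\frac{\operatorname{vol}(C)}{|\det C_I|}\le(n^{3/2}N)^{k+1}\le e^E,\qquad E=\tfrac32(k+1)\log N.$$

Let $\pi_I=\prod_{i\in I}|\lambda_i|$. The volume of $A^mK$ in the $w$-norm is
$$\operatorname{vol}(\Lambda^mB)\ge\pi_I^m\,|\det B_I|\ge\pi_I^m\,e^{-E}\operatorname{vol}(B).$$
Put $\Delta_w=\log\pi_I-\log(t_w/\rho_w)-\frac12\log\gamma$. Comparison with Lemma 2.2 gives
$$m\Delta_w\le E+\tfrac12m^2\log\gamma\qquad\text{for all }m\in\mathbb Z.$$
If $\gamma>1$, take $m=\pm\lceil\sqrt{2E/\log\gamma}\,\rceil$. If $\gamma=1$, let $m\to\pm\infty$. In both cases,
$$|\Delta_w|\le\sqrt{2E\log\gamma}+\tfrac12\log\gamma.$$
Since $\pi_I$ is the same for both norms,
$$\log\frac{t_u/\rho_u}{t_{\mathbf 1}/\rho_{\mathbf 1}}=\Delta_{\mathbf 1}-\Delta_u\le\sqrt{8E\log\gamma}+\log\gamma.$$
By (3.7), the quotient on the left is at least $1/(nN^2\kappa(X)s_k)\ge1/(N^3s_k)$. This proves (3.8), and (3.9) follows from (2.2). ∎

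The theorem does not hold with real Gaussian vectors, because a real skew-symmetric matrix has $s_1=0$ for every real $b$.

## 4. Cases with polynomial conditioning.

For unitary matrices $\gamma=1$, and (3.8) becomes $s_k^{-1}\le N^3$. The exponential factor also disappears in two other cases. The first shows that a complex random start removes the skew-symmetric obstruction noted in [12].

**PROPOSITION 4.1.** *Let $A$ be nonsingular and Hermitian or skew-Hermitian, take $X$ unitary, and let $b$ satisfy (3.1). With probability at least $1-\delta$, we have $s_k^{-1}\le\kappa(A)N^3$ for all $1\le k<d$.*

*Proof.* Since $v\perp A\mathcal K_k$, we have $Av\perp\mathcal K_k$, so $|q^*Av|=\|PAv\|$. By (2.1), $PAv=c_kAv_k+s_kPAq$. Using $c_k\ge1-s_k$ and (3.6), we get
$$\sigma_{\min}(A)-2s_k\|A\|\le|q^*Av|\le\sum_j|q^*g_j|\,|\lambda_j|\,|(X^{-1}v)_j|\le nN^2\|A\|s_k.$$
Finally, $nN^2+2\le N^3$. ∎

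**THEOREM 4.2.** *Let $\Omega\subset\mathbb C$ be compact, with $0$ in the unbounded component of its complement. There is a constant $C_\Omega$ with the following property. If $A$ is diagonalizable with eigenvalues in $\Omega$ and $b$ satisfies (3.1), then, with probability at least $1-\delta$, we have $s_k^{-1}\le N^{C_\Omega}$ for all $1\le k<d$.*

*Proof.* Work on the event of Lemma 3.3. For $w\in\{\mathbf 1,u\}$, define
$$F_w(z)=\max\{|\phi(z)|:\deg\phi\le k,\ \|\phi(A)b\|_w\le1\}.$$
Then $F_w(0)=1/\rho_w$, and $F_w(z)/|z|^k\to1/t_w$ as $z\to\infty$. Since $u_i\le1$, we have $F_u\le F_{\mathbf 1}$.

Let $I_w$ index a minor of order $k+1$ of $W^{-1}X^{-1}K$ with largest modulus. For $i\in I_w$, let $\phi_i$ be the polynomial of degree at most $k$ with $\phi_i(\lambda_j)\beta_j/w_j=\delta_{ij}$ for $j\in I_w$. Cramer's rule gives $\|\phi_i(A)b\|_w\le\sqrt n$. Together with Lagrange interpolation, this yields
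$$n^{-1/2}\max_i|\phi_i(z)|\le F_w(z)\le n^{1/2}\max_i|\phi_i(z)|.$$
Each $\phi_i$ is a constant multiple of $\chi_w(z)/(z-\lambda_i)$, where $\chi_w(z)=\prod_{j\in I_w}(z-\lambda_j)$.

Choose a domain $G$ of the Riemann sphere that contains $0$ and $\infty$ and whose closure avoids $\Omega$. There is a constant $C_0\geq 1$ such that $|z-\lambda|\le C_0|z-\lambda'|$ for all finite $z\in G$ and $\lambda,\lambda'\in\Omega$. Hence, for a suitable additive constant, $h=\log|\chi_u/\chi_{\mathbf 1}|+\mathrm{const}$ satisfies
$$|h-\log(F_u/F_{\mathbf 1})|\le\log(nC_0)\qquad\text{on }G.$$
The function $H=\log(nC_0)-h$ is nonnegative. It is harmonic on $G$, including at infinity, because $\chi_u$ and $\chi_{\mathbf 1}$ have the same degree. By (3.7),
$$H(0)\le2\log(nC_0)+2\log N,\qquad H(\infty)\ge\log(1/s_k)-2\log N.$$
Harnack's inequality gives $H(\infty)\le C_1H(0)$, where $C_1$ depends only on $G$. This proves the result. ∎

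## 5. Matrices that attain the bound.

Theorem 4.2 suggests placing the eigenvalues around the origin. We use pairs of nearby concentric circles. In this section $c$ and $C$ denote positive absolute constants that may change from line to line.

### 5.1. Two technical results.

Let $A$ be normal, with set of eigenvalues $\Sigma$ and minimal polynomial $\chi$. Let $b_\lambda\ne0$ be the projection of $b$ onto the eigenspace of $\lambda$, and define
$$f_a=\sum_{\lambda\in\Sigma}\overline{\left(\frac{\lambda^{a-1}}{\chi'(\lambda)}\right)}\frac{b_\lambda}{\|b_\lambda\|^2},\qquad0\le a<d.$$
These vectors form a basis of $\mathcal K_d$, since their coefficients form a scaled Vandermonde matrix. They express the duality of orthogonal polynomials on a finite set [1]. The vector $f_0$ is the known direction of the last nonzero GMRES residual [11].

**LEMMA 5.1.** *Let $1\le l<d$, and let $\Gamma$ be the Gram matrix of the vectors $f_a/\|f_a\|$, $0\le a\le l$. Then $s_{d-l}\le|(\Gamma^{-1})_{0l}|$. Moreover, $\|r_i\|\ge1/(|\chi(0)|\,\|f_0\|)$ for all $i<d$.*

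*Proof.* By partial fractions,
$$f_a^*A^ib=\sum_\lambda\frac{\lambda^{a+i-1}}{\chi'(\lambda)}=\begin{cases}-1/\chi(0),&a+i=0,\\0,&1\le a+i\le d-1.\end{cases}$$
In particular $f_0^*r_i=-1/\chi(0)$, which gives the second assertion.

Put $j=d-l$. Within $\mathcal K_d$, the orthogonal complements of $\mathcal K_j$, $A\mathcal K_j$, and $\mathcal K_{j+1}$ are spanned by $f_1,\dots,f_l$, by $f_0,\dots,f_{l-1}$, and by $f_1,\dots,f_{l-1}$, respectively. Hence $v_{j+1}$ and $q_{j+1}$ are proportional to the components of $f_0$ and $f_l$ orthogonal to $f_1,\dots,f_{l-1}$. The Schur complement formula gives
$$s_j=|q_{j+1}^*v_{j+1}|=\frac{|(\Gamma^{-1})_{0l}|}{\sqrt{(\Gamma^{-1})_{00}(\Gamma^{-1})_{ll}}}.$$
Since $\Gamma$ is positive definite with unit diagonal, the diagonal entries of its inverse are at least 1. ∎

For $R\ge16$ and an integer $L\ge1$, define
$$Y=\bigcup_{j=0}^L\{R^j,\ R^j(1+\epsilon_j)\},\qquad\epsilon_j=R^{-j-3j^2/4},\tag{5.1}$$
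$$\omega(y)=\prod_{y'\in Y\setminus\{y\}}|1-y/y'|^{-1},\qquad S(x)=\sum_{y\in Y}y^x\omega(y)^2.$$

**LEMMA 5.2.** *For $0\le x\le L$, we have $cR^{x^2/2-1/8}\le S(x)\le CR^{x^2/2}$.*

*Proof.* Let $y$ belong to pair $j$. The other point of this pair contributes to $\omega(y)$ a factor between $1/\epsilon_j$ and $2/\epsilon_j$. For $y'$ in pair $i\ne j$,
$$|1-y/y'|=(1-\theta)\max\{1,y/y'\},\qquad0<\theta\le2R^{-|i-j|}.$$
These numbers $\theta$ sum to at most $8/15$, so the product of the factors $1-\theta$ lies in $[7/15,1]$.

Since $\epsilon_i\le16^{-i}$, both $\prod_i(1+\epsilon_i)$ and $(1+\epsilon_j)^{2j}$ are bounded by absolute constants. The product of $y/y'$ over the $2j$ points of the lower pairs is therefore $R^{j(j+1)}$, up to such constants. As $\epsilon_j^{-1}R^{-j(j+1)}=R^{-j^2/4}$, we obtain
$$cR^{-j^2/4}\le\omega(y)\le CR^{-j^2/4}.$$
Up to absolute constants, pair $j$ thus contributes to $S(x)$ the amount
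$$R^{x^2/2}R^{-(j-x)^2/2}(1+\epsilon_j)^x.$$
For the lower bound, keep an index with $|j-x|\le1/2$. For the upper bound, use $(1+\epsilon_j)^x\le C\,2^{|j-x|}$ and sum over $j$. ∎

### 5.2. The lower bound.

**THEOREM 5.3.** *There are absolute constants $n_0$ and $c>0$ such that the following holds. Let $n\ge\max\{n_0,k^4\}$, and let $\gamma>1$ satisfy*
$$3\le\sqrt{\frac{k\log\gamma}{\log n}}\le\frac k{64}.\tag{5.2}$$
*There is a real normal matrix $A$ of order $n$, with $\kappa(A)\le\gamma$ and $d\ge k$, such that for a standard real or complex Gaussian vector $b$, with probability at least $1-1/n$,*
$$\kappa(V_k)\ge\max_{1\le j<k}\frac{\|r_j^F\|}{\|r_j\|}\ge\exp\Big(\tfrac1{50}\sqrt{k\log\gamma\,\log n}\Big),\qquad\|r_{k-1}\|\ge\frac{c\|b\|}{\sqrt k}.$$

The last inequality shows that the near-breakdown occurs before GMRES has converged.

*Proof.* Set $R=n^{1/4}$ and $L=\lfloor\sqrt{k\log\gamma/\log n}\rfloor$. Let $m$ be the smallest even integer with $2m(L+1)\ge k$. With $Y$ from (5.1), put
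$$\Sigma=\{\lambda:\lambda^m\in Y\},\qquad d=2m(L+1),\qquad l=mL/2.$$
By (5.2), $L+1\le4L/3\le k/48$. Hence $k\le d<13k/12$ and $3d/16\le l\le d/4$. In particular, $l\le k$ and $1\le d-l<k$.

Give each point of $\Sigma$ multiplicity $\mu=\lfloor n/d\rfloor$, and add the remaining $n-d\mu$ dimensions to the eigenvalue 1. The spectrum is invariant under conjugation, so it is that of a real normal matrix $A$. We have
$$\log\kappa(A)\le\frac{(L+1)\log R}{m}\le\frac{(L+1)^2\log n}{2k}\le\log\gamma.$$

If $\lambda$ has multiplicity $\nu$, then $\|b_\lambda\|^2$ is a chi-square variable with $\nu$ degrees of freedom, or half of one with $2\nu$. For large $n$ we have $\mu\ge n^{3/4}/2$ and $d/\mu\le4n^{-1/2}$. Chernoff's bound therefore gives
$$\left|\frac{\mu}{\|b_\lambda\|^2}-1\right|\le n^{-1/3}\qquad\text{for all }\lambda\in\Sigma,\tag{5.3}$$
except with probability at most $2d\exp(-cn^{1/12})\le1/n$. Assume (5.3) from now on.

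Since $\chi(z)=\prod_{y\in Y}(z^m-y)$, we have $|\lambda\chi'(\lambda)|=m|\chi(0)|/\omega(\lambda^m)$. Thus
$$m\mu|\chi(0)|^2f_a^*f_{a'}=\sum_{y\in Y}\frac{\omega(y)^2}{m}\sum_{\lambda^m=y}\lambda^a\bar\lambda^{a'}\frac{\mu}{\|b_\lambda\|^2}.$$
Summing over the roots of unity, we find
$$m\mu|\chi(0)|^2f_a^*f_{a'}=S\Big(\frac{a+a'}m\Big)\big(1_{\{m\mid a-a'\}}+\theta_{aa'}\big),\qquad|\theta_{aa'}|\le n^{-1/3}.\tag{5.4}$$
For $0\le a,a'\le l$, the argument of $S$ lies in $[0,L]$. After normalization, Lemma 5.2 gives
$$|\Gamma_{aa'}|\le C\big(1_{\{m\mid a-a'\}}+n^{-1/3}\big)R^{1/8-h^2/2},\qquad h=|a-a'|/m.$$

We estimate the inverse by the exponential conjugation of Combes and Thomas [5]. Let $D=\operatorname{diag}(R^{a/(4m)})_{a=0}^l$ and $F=D^{-1}(\Gamma-I)D$. Since $\frac18+\frac h4-\frac{h^2}2\le\frac16$ for all $h$, the maximum absolute row sum satisfies
$$\|F\|_\infty\le C\sum_{h=1}^\infty R^{1/8+h/4-h^2/2}+C\,l\,n^{-1/3}R^{1/6}\le C\big(n^{-1/32}+n^{-1/24}\big).$$
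This is at most $1/2$ when $n_0$ is large. The Neumann series then gives $\|(I+F)^{-1}-I\|_\infty\le1$. The $(0,l)$ entry of $(I+F)^{-1}$ is $R^{L/8}(\Gamma^{-1})_{0l}$. By Lemma 5.1,
$$s_{d-l}^{-1}\ge R^{L/8}=\exp\Big(\frac{L\log n}{32}\Big)\ge\exp\Big(\frac3{128}\sqrt{k\log\gamma\,\log n}\Big).$$
Together with (2.2), this proves the first assertion.

Finally, (5.4) with $a=a'=0$ and Lemmas 5.1 and 5.2 give $\|r_{k-1}\|^2\ge cm\mu$. By (5.3), $\|b\|^2\le2d\mu=4(L+1)m\mu$. This proves the second assertion. ∎

For normal matrices, $b=\xi$, and $\delta=1/n$, we have $\log N=O(\log n)$. Condition (5.2) says that $\sqrt{k\log\gamma\log n}$ is at least $3\log n$ and $64\log\gamma$. Under the hypotheses of Theorem 5.3, the bound (3.9) is therefore at most $\exp(C\sqrt{k\log\gamma\log n})$, and the two theorems match up to the constant in the exponent. Taking $\gamma=2$ and $n=k^4$ gives the rate $\exp(\Theta(\sqrt{k\log k}))$. When (5.2) fails, (3.9) is already polynomial in $n$ and $\gamma$.

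## 6. Conclusion.

A complex Gaussian start almost surely removes the exact breakdowns of the optimal Q-OR method for every nonsingular matrix. It does not guarantee a polynomially conditioned basis. For normal matrices of condition number at most $\gamma$, with $n\ge k^4$ large and in the range (5.2), the worst conditioning that occurs with high probability is $\exp(\Theta(\sqrt{k\log\gamma\log n}))$. The same holds for the largest ratio of the FOM and GMRES residual norms.

For defective matrices we have proved only the exponential bound of Proposition 3.2. We do not know whether $\kappa(X)$ can be removed from Theorem 3.4 if $\gamma$ is replaced by $\kappa(A)$. Our examples have multiple eigenvalues and very close pairs of eigenvalues, so they do not settle the rate when $n$ is comparable to $k$ or the spectrum is well separated. Upper bounds for real random vectors and the effect of rounding errors are not treated here.
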